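# Follow the Truncated Leader for Polynomial-Time Compressive k-Means with a Near-Linear Fourier Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider *compressive $k$-means*, where $k$ centers in $\mathbb R^d$ must be computed from a few Fourier moments of the data. Existing decoders are heuristics, and the existing risk bounds need about $k^2d$ moments and the solution of a nonconvex program. We give a random choice of $\widetilde{\mathcal O}(kd)$ frequencies and a polynomial-time decoder. On any distribution on the unit ball, it approximates the optimal cost within a factor $\mathcal O((\ln k)^{1+\gamma})$, for any fixed $\gamma>0$, up to a prescribed additive error. It needs no separation of the clusters and is stable under noise. We also prove that this factor is nearly optimal. Whatever the law of the frequencies and the running time, a factor $\alpha$ requires $k^{1+\Omega(1/\alpha)}$ finite-precision Fourier moments, up to logarithmic factors.

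**Index Terms.** Compressive learning, $k$-means, random Fourier features, Follow-The-Leader.

## I. Introduction

Compressive $k$-means is the problem of clustering a data set after replacing it by a *sketch*, the average of $(e^{\mathrm i\langle\omega_1,x\rangle},\dots,e^{\mathrm i\langle\omega_m,x\rangle})$ over the data points $x$ [2]. The sketch can be computed in one pass, merged across machines and perturbed for privacy. Experiments suggest that $m$ of order $kd$, the number of parameters in the answer, is enough. It has remained open whether an efficient decoder can provably cluster from a sketch of this size.

Gribonval, Blanchard, Keriven and Traonmilin [3] proved the first risk bounds, with $m=\widetilde{\mathcal O}(k^2d)$. Their decoder minimizes a nonconvex function over $\varepsilon$-separated centers. On the unit ball, their bias term is bounded by $\widetilde{\mathcal O}(\sqrt{k\,\mathrm{OPT}}/\varepsilon)$, where OPT is the optimal cost. Belhadji and Gribonval [4] show that the existing proof techniques cannot remove the factor $k^2$, and leave the right dependence on $k$ open. In [5] they exhibit failures of the standard heuristic decoder.

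Related results come from super-resolution. For separated point masses, $\widetilde{\mathcal O}(k\,\mathrm{poly}(d))$ moments suffice for an infinite-dimensional convex program [6], and a number quadratic in $k$ suffices in polynomial time [7]. Methods that do not assume separation have a cost exponential in $d$ [8], [9]. Hashing-based sketches of size near-linear in $k$ are known for clustering [10], [11], but they do not consist of Fourier moments. Theorem 2 below shows that this difference matters.

Our starting point is the policy of Mukhopadhyay and Mukherjee [1] for online sparse approximation. They store the running average of the measurements. They then replace the intractable best sparse fit, the *leader*, by logarithmically many rounds of a solver whose error halves in each round down to a noise floor. For a finite dictionary, restricted isometry provides such a solver. A sketch is also a running average, but its dictionary is continuous and has arbitrarily coherent atoms. We construct a solver with the same halving property for this dictionary. The contributions are the following.

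- **Efficient decoder at near-linear size.** *Follow the Truncated Leader* (`FTTL`) runs in polynomial time, uses $\widetilde{\mathcal O}(kd)$ moments, and has approximation factor $\mathcal O((\ln k)^{1+\gamma})$ on arbitrary data.
- **Nearly matching lower bound.** For polylogarithmic $d\ge 17\ln k$ and polylogarithmic precision, every randomized Fourier sketch of that size has factor $\Omega(\ln k/\ln\ln k)$.

*Organization of paper:* Section II develops `FTTL`, Section III analyzes it and states the lower bound, and Section IV concludes. The longer proofs are in the appendices.

*Preliminaries and Notations:* We write $a\lesssim b$ for an inequality up to an absolute constant, and $\widetilde{\mathcal O}$ hides polylogarithmic factors. For a signed measure $\nu$, $\|\nu\|_1$ is its total variation, $\hat\nu(\omega)=\int e^{\mathrm i\langle\omega,x\rangle}d\nu$, and $P_t\nu=\nu*\mathcal N(0,tI)$. The image of $\nu$ under a linear map $H$ is $H\nu$. The quadratic Wasserstein distance is $W$. Running time counts real arithmetic operations. We use the standard bounds
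$$\mathbb P(\chi^2_n\ge x)\le 2^{n/2}e^{-x/4},\qquad \mathbb P(\chi_n^2\le an)\le (ea)^{n/2}.\tag{1}$$

## II. Proposed Decoder for Compressive k-Means

### A. Problem formulation

Let $k\ge2$ and let $\pi$ be a probability measure on the unit ball of $\mathbb R^d$. Define
$$\mathrm{cost}_\pi(Z)=\int \mathrm{dist}(x,Z)^2d\pi(x),\qquad \mathrm{OPT}(\pi)=\min_{|Z|\le k}\mathrm{cost}_\pi(Z).$$
The frequencies are drawn independently of $\pi$. The decoder knows them and receives
$$b=(\hat\pi(\omega_1),\dots,\hat\pi(\omega_m))+e.$$
The noise $e$ is arbitrary, and $\|e\|$ denotes the root mean square of its entries. Given $\delta\in(0,1)$, the goal is to return $k$ centers of cost at most $\alpha\,\mathrm{OPT}(\pi)+\delta$, plus a multiple of $\|e\|$.

### B. Algorithm Development

Choose integers $1\le j\le r\le\lceil\ln k\rceil$ and set
$$n=2r,\qquad K=k\binom{n+j}{j},\qquad L=\Big\lceil c_0\ln\frac{kd}{\delta}\Big\rceil,\qquad t_\ell=4^{-\ell},\qquad \xi=4^{-L}.$$
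Here and below $c_0,c_1,p$ are large absolute constants, with $p$ an integer and $c_0$ chosen last. In particular $L\ge n$. Note also that $K=k^{\mathcal O(1)}$.

**The frequencies.** Let $N=\lceil100d/r\rceil$, $D=10\sqrt L$ and $m_0=\lceil c_1KnL^6\rceil$. Draw $G_0,\dots,G_N\in\mathbb R^{r\times d}$ with independent $\mathcal N(0,1/r)$ entries. Put $J_ix=(G_0x,G_ix)\in\mathbb R^n$ and $H_i=J_i/D$. Independently draw
$$\theta_{\ell,h}\sim\mathcal N\big(0,I_n/(2t_\ell)\big),\qquad 0\le\ell\le L,\quad 1\le h\le m_0.$$
The frequencies are $H_i^\top\theta_{\ell,h}$ for $1\le i\le N$, so
$$m=\mathcal O\big(K(d+r)L^7\big).$$
For a measure $\nu$ on $\mathbb R^n$ and an array $z=(z_{\ell,h})$, write
$$\mathcal A\nu=(\hat\nu(\theta_{\ell,h}))_{\ell,h},\qquad \|z\|_w^2=\sum_{\ell=0}^L\frac{t_\ell^2}{m_0}\sum_h|z_{\ell,h}|^2 .$$
The $i$th block of the sketch is then $b_i=\mathcal A(H_i\pi)+e_i$. Projection to logarithmic dimension is standard for $k$-means [12]. Here the shared coordinates $G_0x$ serve to match the blocks with one another.

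**The truncated leader.** Let $Q\subset\mathbb R^n$ be the centered cube of diameter one. The leader for block $i$ minimizes $\|b_i-\mathcal A\sigma\|_w$ over probability measures on $Q$. Searching all of $Q$ at the finest scale is too expensive. We therefore evaluate the fine scales only near the support $Z$ of the previous estimate, in the spirit of exchange algorithms [13].

Start from $Q$, the cell of level $0$. Split a cell of level $\ell<L$ into $2^n$ disjoint equal cubes whenever its distance to $Z$ is at most
$$\rho_\ell=10\cdot2^{p-\ell}\sqrt L.$$
Let $\ell(x)$ be the level of the leaf containing $x$, and define
$$(\mathcal A^Z\sigma)_{\ell,h}=\int \mathbf 1\{\ell\le\ell(x)\}\,e^{\mathrm i\langle\theta_{\ell,h},x\rangle}d\sigma(x).$$

**Algorithm 1: Follow the Truncated Leader (`FTTL`)**

1. Project each entry of $b$ onto the unit disc. This does not increase the noise.
2. For each $i$, let $\sigma$ be the point mass at $0$ and repeat the following round $2L$ times. Call the result $\sigma_i$.
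   - Set $Z=\operatorname{supp}\sigma$.
   - Replace $\sigma$ by a probability measure on $Q$ with $\mathcal O(\xi^{-2})$ atoms that minimizes $\|b_i-\mathcal A^Z\sigma\|_w^2$ over all probability measures on $Q$, up to $\mathcal O(\xi^2)$.
3. View $D\sigma_i$ as the law of a pair $(Y_i,Z_i)\in\mathbb R^r\times\mathbb R^r$. Let $Y$ have the average of the laws of the $Y_i$. For each $i$, couple $Y$ optimally with $Y_i$, draw $Z_i$ given $Y_i$, and set $z_i(y)=\mathbb E[Z_i\mid Y=y]$.
4. Let $\tilde x(y)=\arg\min_x\sum_{i=1}^N|G_ix-z_i(y)|^2$, and let $\tilde\pi$ be the law of $\tilde x(Y)$.
5. Return a constant-factor $k$-means solution $\widetilde Z$ for $\tilde\pi$, for instance by local search [14].

## III. Performance Analysis

### a) Risk Analysis

The first result is the analogue of the algorithmic stability that is assumed in [1]. It is proved in Appendix A.

**Lemma 1 (Algorithmic stability).** *With probability at least $0.99$ over the $\theta_{\ell,h}$, the following holds for every probability measure $\mu$ on $Q$ and every array $z$ with entries in the unit disc. After $\tau$ rounds of Step 2 with input $z$,*
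$$W^2(\mu,\sigma)\lesssim\frac rj\,\mathrm{OPT}(\mu)+r\sqrt{KL}\,\big(2^{-\tau}+\|z-\mathcal A\mu\|_w+\xi\big).$$

**Error Decomposition.** Fix optimal centers for $\pi$. Let $c(x)$ be the center nearest to $x$, and let $\pi^\star$ be the image of $\pi$ under $c$. Let $\mu_i$ be the image of $H_i\pi$ under the projection onto $Q$.

Over differences $v$ of distinct optimal centers, let $u=\min|G_0v|/|v|$ and $U_i=\max|G_iv|/|v|$. Both are $1$ if there is only one center. With $\mathrm{rms}$ denoting the root mean square over $1\le i\le N$, define
$$A=\mathrm{rms}\,W^2(J_i\pi^\star,D\mu_i),\qquad B=\mathrm{rms}\,W^2(D\mu_i,D\sigma_i),\qquad C=1+\frac{\mathrm{rms}\,U_i^2}{u^2}.$$
These are the modeling error, the decoding error, and the amplification caused by matching the blocks. Appendix B proves the following bounds.

**Lemma 2.** *Fix $\pi$. With probability at least $0.9$, for every $e$,*
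$$W^2(\pi^\star,\tilde\pi)\lesssim C(A+B),\tag{2}$$
$$A\lesssim \mathrm{OPT}(\pi)+\xi,\qquad B\lesssim\frac rj\mathrm{OPT}(\pi)+r\sqrt K L^2(\|e\|+\xi),\qquad C\lesssim\frac{k^{4/r}\ln k}{r}.$$

We can now state the main result.

**Theorem 1.** *Let $\alpha=k^{4/r}(\ln k)/j$. For every $\pi$ on the unit ball, with probability at least $0.9$ over the frequencies, and simultaneously for all $e$,*
$$\mathrm{cost}_\pi(\widetilde Z)+W^2(\pi,\tilde\pi)\lesssim\alpha\,\mathrm{OPT}(\pi)+k^{4/r}\sqrt K\,L^3\|e\|+\delta.$$
*`FTTL` runs in time $r^{\mathcal O(r)}\,\mathrm{poly}(k,d,1/\delta)$.*

*Proof.* We have $W^2(\pi,\pi^\star)\le\mathrm{OPT}(\pi)$ and $\alpha\gtrsim1$. For large $c_0$, also $k^{4/r}\sqrt KL^3\xi\le\delta$. Lemma 2 and the triangle inequality therefore bound $W^2(\pi,\tilde\pi)$ as claimed.

For any $Z$, the map $\pi\mapsto\mathrm{cost}_\pi(Z)^{1/2}$ is 1-Lipschitz for $W$. Hence
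$$\mathrm{cost}_\pi(\widetilde Z)\lesssim W^2(\pi,\tilde\pi)+\mathrm{OPT}(\tilde\pi)\lesssim W^2(\pi,\tilde\pi)+\mathrm{OPT}(\pi).$$
The running time is bounded in part b) below. ∎

The next theorem, proved in Appendix C, applies to every law of the frequencies and every decoder.

**Theorem 2.** *There are absolute constants $c,c'>0$ such that the following holds for large $k$, $d\ge17\ln k$, $1\le\alpha\le\ln k$ and $\Lambda\ge\ln k$. Consider $m\ge1$ random frequencies and a possibly randomized decoder. Suppose that for every $\pi$ on the unit ball, with probability at least $0.9$, the decoder returns $k$ centers of cost at most $\alpha\,\mathrm{OPT}(\pi)+c\Lambda^{-4}$ whenever $\|e\|_\infty\le \exp(-\Lambda)$. Then*
$$m\ge k^{1+c/\alpha}\,\Lambda^{-c'}.$$

**Discussion.**

1. *Near-linear size in polynomial time.* Fix $\gamma\in(0,1)$. For large $k$, take $j=1$ and $r=\lceil4\ln k/(\gamma\ln\ln k)\rceil$. For bounded $k$, take $j=r=1$. Then $m=\widetilde{\mathcal O}(kd)$, the factor is $\mathcal O((\ln k)^{1+\gamma})$, and the time is $k^{\mathcal O(1/\gamma)}\mathrm{poly}(d,1/\delta)$. The noise is amplified by $\widetilde{\mathcal O}(\sqrt k)$, as for the nonconvex decoder of [3].

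2. *Optimality.* If $d$ and $\Lambda$ in Theorem 2 are polylogarithmic in $k$, then $m=\widetilde{\mathcal O}(kd)$ forces $\alpha=\Omega(\ln k/\ln\ln k)$. So near-linear Fourier sketches cannot guarantee a constant factor, although hashing-based sketches can [11].

3. *Larger sketches.* For $1\le\alpha\le\ln k$, take $r=\lceil\ln k\rceil$ and $j=\lceil(\ln k)/\alpha\rceil$. This gives factor $\mathcal O(\alpha)$ with $m=\widetilde{\mathcal O}(k^{1+\mathcal O(\ln(2\alpha)/\alpha)}d)$. The excess exponent matches Theorem 2 up to $\mathcal O(\ln 2\alpha)$. The time is $k^{\mathcal O(\ln\ln k)}\mathrm{poly}(d,1/\delta)$, which is slightly superpolynomial.

4. *Online clustering.* Suppose $T$ points arrive independently from $\pi$, and centers must be chosen before each arrival. Following the lazy schedule of [1], decode the running sketch only at powers of two. After $s$ points, $\mathbb E\|e\|\le s^{-1/2}$. Take $\delta=1/T$ and the parameters of item 1. On the event of Theorem 1, the expected total loss is $\mathcal O((\ln k)^{1+\gamma})\,T\,\mathrm{OPT}(\pi)+\widetilde{\mathcal O}(\sqrt{kT})$, with $\mathcal O(\ln T)$ decodings.

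### b) Computational Complexity Analysis

Each round of Step 2 minimizes a squared distance over the convex hull of a set of diameter $\mathcal O(1)$. We run Frank–Wolfe from a single atom. It reaches accuracy $\mathcal O(\xi^2)$ in $\xi^{-2}$ steps if every linear subproblem is solved to accuracy $\mathcal O(\xi^2)$ [15]. Each step adds one atom.

At each level, a point of $Z$ causes $L^{\mathcal O(n)}$ cells to split. Hence there are $|Z|L^{\mathcal O(n)}$ leaves, and we solve the subproblem on each one.

On the event of Lemma 1, $|\theta_{\ell,h}|\lesssim2^\ell\sqrt L$ (see Appendix A). Thus each retained phase varies by $\mathcal O(\sqrt L)$ on a leaf. The objective of the subproblem is therefore within $\xi^3$ of its Taylor polynomial of degree $\mathcal O(L)$.

Feasibility of $s$ polynomial inequalities of degree $g$ in $n$ variables can be decided in $(sg)^{\mathcal O(n)}$ operations [16]. Bisection, first on the value and then on the cube, finds an $\mathcal O(\xi^3)$-maximizer inside the leaf in time $L^{\mathcal O(n)}$.

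Since $(L/n)^n\le e^L$, we have $L^{\mathcal O(n)}\le r^{\mathcal O(r)}\mathrm{poly}(kd/\delta)$. Steps 3–5 act on measures with polynomially many atoms and take polynomial time.

## IV. Conclusion and Future Work

A sketch of $\widetilde{\mathcal O}(kd)$ Fourier moments can be decoded in polynomial time on arbitrary data, with a nearly optimal worst-case approximation factor. The result is theoretical: the polynomial is large, and we report no experiments.

Theorem 1 holds for each fixed $\pi$ and uses structured frequencies at many scales. The guarantee of [3] holds for all $\pi$ at once and uses independent frequencies at one scale. We do not obtain an efficient decoder in that setting. It also remains to remove the factor $(\ln k)^\gamma$ and to make item 3 of the Discussion run in polynomial time.

## Appendix A: Proof of Lemma 1

For a signed measure $\nu$, define
$$V_\ell(\nu)=\|P_{t_\ell}\nu\|_1,\qquad M_\ell(\nu)^2=\iint e^{-|x-y|^2/(4t_\ell)}d\nu(x)d\nu(y),\qquad S_\ell(\nu)^2=\frac1{m_0}\sum_h|\hat\nu(\theta_{\ell,h})|^2.$$
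Then $M_\ell(\nu)^2=\mathbb E|\hat\nu(\theta_{\ell,1})|^2$ and $\|\mathcal A\nu\|_w^2=\sum_{\ell\le L}t_\ell^2S_\ell(\nu)^2$.

Let $q$ be the least integer with $4^q\ge100L$. Let $\eta=c_2/(4^q\sqrt{KL})$ for a small absolute constant $c_2$. Define the seminorms
$$\mathsf M=\Big(\sum_{\ell\le L}t_\ell^2M_\ell^2\Big)^{1/2},\qquad \mathsf V=\Big(\sum_{\ell\le L}t_\ell^2V_\ell^2\Big)^{1/2},\qquad F=\mathsf M+\eta\mathsf V.$$
The implied constants below do not depend on $c_2$ or $p$. We choose $c_1$ after $c_2$.

### A. Sampling the frequencies

We show that with probability at least $0.99$, for all $\ell\le L$ and all $\nu$ on $Q$ with $\|\nu\|_1\le2$,
$$M_\ell\lesssim S_\ell+\eta V_{\ell+q}+\xi,\qquad S_\ell\lesssim M_\ell+\eta V_{\ell+q}+\xi.\tag{3}$$
The argument is Maurey's sampling method, applied level by level as in the work of Bourgain and of Haviv and Regev [17].

Fix $\ell$. Let $\mathbb P$ and $\mathbb P'$ be the true and empirical laws of the $\theta_{\ell,h}$. Put $t'=t_{\ell+q}$ and $\Omega=\{\theta:t'|\theta|^2\le2\}$. By (1), $\mathbb P(\Omega^c)\le\xi^4$. So with probability at least $0.999$, the frequencies at every scale lie in the corresponding set $\Omega$. On $\Omega$,
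$$\hat\nu=\int\psi_y\,d(P_{t'}\nu)(y),\qquad \psi_y(\theta)=\mathbf 1_\Omega(\theta)\exp\big(t'|\theta|^2/2+\mathrm i\langle\theta,y\rangle\big),\qquad|\psi_y|\le 3.$$

By (1), the region $|y|>2$ contributes $\mathcal O(\xi)$. Round every other $y$ to a fixed $\xi^3$-net, whose size is $\exp(\mathcal O(nL))$. Then $\mathbf 1_\Omega\hat\nu$ is uniformly within $\mathcal O(\xi)$ of a sum $f=\sum a_y\psi_y$ over the net, with real coefficients and $\sum|a_y|\le V_{\ell+q}$.

It remains to compare the norms of $f$ in $L^2(\mathbb P)$ and $L^2(\mathbb P')$. Rescale so that $|\psi_y|\le1$ and $\sum|a_y|=1$. For each power of two $s\in(\eta/2,1]$, let $\mathcal G_s$ be the set of averages of $\lceil8s^{-2}\ln(2/\eta)\rceil$ functions $\pm\psi_y$ from the net. This set is deterministic, and $\ln|\mathcal G_s|\lesssim nL^2/s^2$.

Draw the terms $\operatorname{sign}(a_y)\psi_y$ with probabilities $|a_y|$. By Hoeffding's inequality, their average is within $s$ of $f$ at any fixed $\theta$ with probability at least $1-\eta^2$. Hence some $g\in\mathcal G_s$ satisfies $(\mathbb P+\mathbb P')(|f-g|>s)\le2\eta^2$.

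Apply the Chernoff bound with a union bound over all $\ell,s,g$. With probability at least $0.999$, each of $\mathbb P(|g|>2s)$ and $\mathbb P'(|g|>2s)$ is at most twice the other plus $\mathcal O(nL^2/(s^2m_0))$. Therefore
$$\mathbb P(|f|>3s)\le2\mathbb P'(|f|>s)+\mathcal O\Big(\eta^2+\frac{nL^2}{s^2m_0}\Big),$$
and the same holds with $\mathbb P$ and $\mathbb P'$ exchanged.

Multiply by $s^2$ and sum over the $\mathcal O(L)$ values of $s$. We have $nL^3/m_0\le\eta^2$ and
$$|f|^2\le9\eta^2+36\sum_ss^2\mathbf 1\{|f|>3s\},\qquad\sum_ss^2\mathbf 1\{|f|>s\}\le\tfrac43|f|^2.$$
So each norm is at most a constant times the other plus $\mathcal O(\eta)$. This proves (3). The rest of this appendix is deterministic.

### B. Upper bounding $V_\ell$

Let $\mu,\mu'$ be probability measures on $Q$, and let $\nu=\mu-\mu'$. We show that there are numbers $T_\ell\ge0$ with
$$V_\ell(\nu)\le3\sqrt K\,M_\ell(\nu)+2T_\ell,\qquad\sum_\ell t_\ell T_\ell\le\frac{\mathrm{OPT}(\mu)}{3j}.\tag{4}$$
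This step replaces the separation assumption. It uses positivity in the same way as low-rank quantum tomography [18].

Put $t=t_\ell$, and let $\varphi_x\in L^2(\mathbb R^n)$ be the square root of the density of $\mathcal N(x,tI)$. Define the operator $R(\nu)=\int\varphi_x\otimes\varphi_x\,d\nu(x)$. Since $\langle\varphi_x,\varphi_y\rangle^2=e^{-|x-y|^2/(4t)}$, its Hilbert–Schmidt norm is $M_\ell(\nu)$. The operators $R(\mu)$ and $R(\mu')$ are positive and have trace one.

Let $\Pi$ project onto the span of the functions $P\varphi_c$, where $c$ is an optimal center of $\mu$ and $P$ is a polynomial of degree at most $j$. Its rank is at most $K$. Set $T_\ell=\operatorname{tr}(\Pi^\perp R(\mu))$. Then
$$\operatorname{tr}(\Pi^\perp R(\mu'))=T_\ell+\operatorname{tr}(\Pi R(\nu))\le T_\ell+\sqrt KM_\ell.$$

Let $g$ be multiplication by the sign of the density of $P_t\nu$, so that $V_\ell=\operatorname{tr}(gR(\nu))$. Write
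$$g=(\Pi g+\Pi^\perp g\Pi)+\Pi^\perp g\Pi^\perp.$$
The first part has Hilbert–Schmidt norm at most $2\sqrt K$, so it contributes at most $2\sqrt KM_\ell$. By positivity, the second contributes at most $2T_\ell+\sqrt KM_\ell$. This gives the first inequality in (4).

For the second, let $c$ be the center nearest to $x\ne c$, and put $a=|x-c|^2/(4t)$. Let $\zeta(y)=\langle y-c,x-c\rangle/(\sqrt t\,|x-c|)$, which is standard normal under $\varphi_c^2$. The generating function of the Hermite polynomials gives
$$\frac{\varphi_x}{\varphi_c}=e^{\sqrt a\,\zeta-a}=e^{-a/2}\sum_{s\ge0}\frac{a^{s/2}}{s!}\mathrm{He}_s(\zeta).$$
The terms are orthogonal under $\varphi_c^2$, with squared norms $e^{-a}a^s/s!$. Thus
$$\|\Pi^\perp\varphi_x\|^2\le\mathbb P(\mathrm{Poisson}(a)>j)=\mathbb P(\Gamma\le a),$$
where $\Gamma$ has the Gamma law with shape $j+1$. This bound decreases in $t$, so
$$\sum_\ell t_\ell\,\mathbb P\Big(\Gamma\le\frac{|x-c|^2}{4t_\ell}\Big)\le\frac43\int_0^\infty\mathbb P\Big(\Gamma\le\frac{|x-c|^2}{4t}\Big)dt=\frac{|x-c|^2}{3}\,\mathbb E\frac1\Gamma=\frac{|x-c|^2}{3j}.$$
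Integrating against $\mu$ completes the proof of (4).

Now sum (3) and (4) over the scales. Using $t_\ell=4^qt_{\ell+q}$, and $V_\ell\le2$ for $\ell>L$, we obtain
$$\mathsf V\le3\sqrt K\,\mathsf M+\frac{\mathrm{OPT}(\mu)}j,\qquad \mathsf M\lesssim\|\mathcal A\nu\|_w+\frac{c_2}{\sqrt{KL}}\mathsf V+\xi.$$
Substitute the first bound into the second. For small $c_2$, the term in $\mathsf M$ can be absorbed on the left. This yields
$$F(\mu-\mu')\lesssim\|\mathcal A(\mu-\mu')\|_w+\beta,\qquad\beta:=\frac{\mathrm{OPT}(\mu)}{j\sqrt{KL}}+\xi.\tag{5}$$

### C. Upper bounding the Wasserstein distance

We claim that
$$W^2(\mu,\mu')\le6n\sum_{\ell\ge0}t_\ell V_\ell(\nu).\tag{6}$$
The comparison of $W^2$ with smooth test functions goes back to Rio [19]. We obtain it by Lasry–Lions regularization [20].

By Kantorovich duality, it suffices to bound $\int v_1d\mu-\int v_2d\mu'$ for continuous functions on $Q$ with $v_1(x)-v_2(y)\le|x-y|^2$. Shift both so that $\min v_2=0$. Then $v_1\le1$. Let $v=\min(v_2,1)$ on $Q$ and $v=1$ elsewhere, and set
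$$g(z)=\inf_y\{v(y)+|z-y|^2\},\qquad f(x)=\sup_z\{g(z)-2|x-z|^2\}.$$
Then $0\le g\le f\le v\le1$ everywhere, and $v_1\le f\le v_2$ on $Q$. So it suffices to bound $\int f\,d\nu$.

The function $f+2|x|^2$ is convex. Moreover,
$$f(x)-2|x|^2=\sup_z\{g(z)-|z|^2-|z-2x|^2\}$$
is concave, because the expression in braces is jointly concave. Hence $|\Delta f|\le4n$, and the heat equation gives
$$\int f\,d\nu\le\|P_1\nu\|_1+2n\int_0^1\|P_t\nu\|_1dt.$$
Since $\|P_t\nu\|_1$ is nonincreasing in $t$, (6) follows. Combining (6) with (4) and the Cauchy–Schwarz inequality gives
$$W^2(\mu,\mu')\lesssim n\sqrt{KL}\,\big(F(\mu-\mu')+\beta\big).\tag{7}$$

### D. Upper bounding the truncation error

Let $\sigma$ be a probability measure on $Q$ with support $Z$. We show that every probability measure $\mu'$ on $Q$ satisfies
$$\|(\mathcal A-\mathcal A^Z)\mu'\|_w\lesssim4^{-p}F(\mu'-\sigma)+\xi.\tag{8}$$

At scale $\ell$, the omitted measure is the restriction $\lambda$ of $\mu'$ to $\{\ell(x)<\ell\}$. Its points are at distance more than $\rho_\ell$ from $Z$. If $\ell<p$, then $\rho_\ell>1$ and $\lambda=0$. Otherwise put $s=\ell-p$, so that $\rho_\ell=10\sqrt{Lt_s}$.

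Let $\langle\cdot,\cdot\rangle_s$ be the inner product associated with $M_s$. Its kernel is positive and $0\le\lambda\le\mu'$, so
$$M_s(\lambda)^2\le\langle\lambda,\mu'-\sigma\rangle_s+\langle\lambda,\sigma\rangle_s\le M_s(\lambda)M_s(\mu'-\sigma)+e^{-25L}.$$
The kernel increases with $t$. Therefore $M_\ell(\lambda)\le M_s(\lambda)\le M_s(\mu'-\sigma)+\xi$.

By (1), an $\mathcal N(0,t_sI)$ vector is longer than $\rho_\ell/2$ with probability at most $\xi$. Evaluating $P_{t_s}(\mu'-\sigma)$ on the set $\{\mathrm{dist}(\cdot,Z)>\rho_\ell/2\}$ gives
$$(1-\xi)\|\lambda\|_1-\xi\le V_s(\mu'-\sigma).$$
The second inequality of (3) now yields
$$S_\ell(\lambda)\lesssim M_s(\mu'-\sigma)+\eta V_s(\mu'-\sigma)+\xi.$$
Multiply by $t_\ell=4^{-p}t_s$ and sum the squares to obtain (8).

### E. The error halves in each round

Let $\sigma,\sigma'$ be consecutive iterates. Put $F_0=F(\mu-\sigma)$, $F_1=F(\mu-\sigma')$ and $E=\|z-\mathcal A\mu\|_w$. Since $\mu$ is a competitor in Step 2,
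$$\|z-\mathcal A^Z\sigma'\|_w\le\|z-\mathcal A^Z\mu\|_w+\mathcal O(\xi).$$
Apply (8) to $\mu$ and to $\sigma'$, and use $F(\sigma'-\sigma)\le F_0+F_1$. With (5), this gives
$$F_1\lesssim\|\mathcal A(\mu-\sigma')\|_w+\beta\lesssim4^{-p}(2F_0+F_1)+E+\beta.$$
Choose $p$ so that $4^{-p}$ times the implied constant is at most $1/5$. Then
$$F_1\le \tfrac12F_0+\mathcal O(E+\beta).$$
The initial error is $\mathcal O(1)$, so after $\tau$ rounds $F(\mu-\sigma)\lesssim2^{-\tau}+E+\beta$. Lemma 1 follows from (7). ∎

## Appendix B: Proof of Lemma 2

Define
$$O_i=\int|J_i(x-c(x))|^2d\pi,\qquad a_i=\pi(H_ix\notin Q),\qquad w_i=\int_{H_ix\notin Q}|J_ix|^2d\pi.$$
For $|x|\le1$, the Gaussian tail bound gives $\mathbb P(H_ix\notin Q)\le2ne^{-D^2/16}\lesssim\xi^4$. The Minkowski and Cauchy–Schwarz inequalities then give
$$\mathbb EO_i^2\lesssim\mathrm{OPT}(\pi)^2,\qquad \mathbb Ea_i^2+\mathbb Ew_i^2\lesssim\xi^2.$$
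By Markov's inequality, with probability at least $0.97$, we have $\mathrm{rms}\,O_i\lesssim\mathrm{OPT}(\pi)$ and $\mathrm{rms}\,a_i+\mathrm{rms}\,w_i\lesssim\xi$.

**Upper bounding $A$.** Coupling both measures through $x$ gives $W^2(J_i\pi^\star,D\mu_i)\le2O_i+2w_i$.

**Upper bounding $B$.** Projection onto $Q$ is a contraction, so $D^2\mathrm{OPT}(\mu_i)\le O_i$. Also,
$$\|b_i-\mathcal A\mu_i\|_w\le\|e_i\|_w+4a_i,\qquad \mathrm{rms}\,\|e_i\|_w\le\sqrt{L+1}\,\|e\|.$$
Apply Lemma 1 with $\tau=2L$ and multiply by $D^2=100L$.

**Upper bounding $C$.** By (1) and a union bound over at most $k^2$ differences, $u^2\gtrsim k^{-4/r}$ with probability at least $0.99$. The same bounds give $\mathbb EU_i^4\lesssim(1+(\ln k)/r)^2$. Hence $\mathrm{rms}\,U_i^2\lesssim(\ln k)/r$ with probability at least $0.99$.

**Matching the blocks.** Let $\epsilon_i=W^2(J_i\pi^\star,D\sigma_i)$, and let $\bar\epsilon$ be their mean. Then $\bar\epsilon\le\mathrm{rms}\,\epsilon_i\le2(A+B)$.

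By convexity of $W^2$, we can couple $X\sim\pi^\star$ with $Y$ so that $\mathbb E|G_0X-Y|^2\le\bar\epsilon$. Take $X$ conditionally independent of each $(Y_i,Z_i)$ given $Y$. The coupling in Step 3 is optimal, so $\mathbb E|Y-Y_i|^2\le2\bar\epsilon+2\epsilon_i$.

Finally, couple $X_i\sim\pi^\star$ with $(Y_i,Z_i)$ so that $\mathbb E|J_iX_i-(Y_i,Z_i)|^2=\epsilon_i$. The triangle inequality gives
$$\mathbb E|G_0(X-X_i)|^2\le9(\bar\epsilon+\epsilon_i).$$
Both $X$ and $X_i$ are optimal centers, so $|G_i(X-X_i)|\le(U_i/u)|G_0(X-X_i)|$. By Jensen's inequality,
$$\mathbb E|z_i(Y)-G_iX|^2\le\mathbb E|Z_i-G_iX|^2\le2\epsilon_i+18\frac{U_i^2}{u^2}(\bar\epsilon+\epsilon_i).$$

An $Nr\times d$ standard Gaussian matrix has least singular value at least $\sqrt{Nr}-\sqrt d-s$ with probability at least $1-e^{-s^2/2}$ [21]. Take $s=0.4\sqrt{Nr}\ge4$. With probability at least $0.99$, we get $N^{-1}\sum_i|G_iv|^2\ge|v|^2/4$ for all $v$. The least-squares solution then satisfies
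$$|\tilde x(Y)-X|^2\le\frac4N\sum_i|z_i(Y)-G_iX|^2.$$
Taking expectations and using the Cauchy–Schwarz inequality over $i$ proves (2). The failure probabilities, including that of Lemma 1, sum to less than $0.1$. None of the events depends on $e$. ∎

## Appendix C: Proof of Theorem 2

Notation in this appendix is local. We hide $k$ clusters under a light background with Gaussian weights. This turns the sketch into a Gaussian channel, as in lower bounds for sparse recovery [22].

We may assume $m\le k^2$ and $\Lambda\le k$, since otherwise the claim is trivial. Work in a subspace of dimension $d_0=\lceil16\ln k\rceil$, and project the frequencies and the output onto it. Rescale the unit ball to radius $R$, a large constant times $\ln k$. The permitted additive error becomes $cR^2\Lambda^{-4}$.

Append the zero frequency and separate real and imaginary parts. This gives features $\Phi(x)\in\mathbb R^{M}$, with $M=2m+2$ and $|\Phi(x)|^2\le M$. They satisfy $\Phi(x+v)=U_v\Phi(x)$ for orthogonal matrices $U_v$.

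### A. The hard instance

Set
$$\varepsilon=\frac1{4\Lambda},\qquad\lambda=e^{-4\Lambda},\qquad a=\frac{\varepsilon}{\sqrt{d_0}},\qquad\phi=\frac{10^{-3}}\alpha,\qquad\beta=\frac{\phi\varepsilon^2}{R^2}.$$
Let the integer $N$ be a large constant times $M\ln k$, and let $\kappa=\beta/(10N\sqrt{\ln k})$. Let $\mu$ have density proportional to $e^{-|y|}$ on $\mathbb R^{d_0}$. Independently draw $y_0,\dots,y_N\sim\mu$, uniform vectors $s_1,\dots,s_k\in\{\pm1\}^{d_0}$, and standard normal variables $g_1,\dots,g_N$.

The measure $\pi_0$ has two parts.

- Cluster $i$ has mass $1/k$ and the law of $y_0+as'$. Here $s'$ is $s_i$ with each sign flipped independently with probability $\phi$.
- Each background point $y_h$, for $1\le h\le N$, has mass $\beta/N+\kappa g_h$.

With probability $1-o(1)$, all these points lie in the ball of radius $R$ and all background masses lie in $[0,2\beta/N]$. The total mass is then between $1$ and $2$. The normalized measure $\pi$ satisfies
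$$\mathrm{OPT}(\pi)\le4\phi\varepsilon^2+8\beta R^2=12\phi\varepsilon^2.$$
The instance is independent of the frequencies.

Let
$$Y=\int\Phi\,d\pi_0+\kappa\sqrt{\lambda N}\,g',$$
where $g'$ is an independent standard Gaussian vector. Divide $Y$ by its entry for the real part of the zero frequency. With probability $1-o(1)$, this gives the sketch of $\pi$ with entrywise error $\mathcal O(e^{-2\Lambda})\le e^{-\Lambda}$.

For small $c$, the decoder therefore computes from $Y$, with probability at least $0.85$, a set $Z$ with $\mathrm{cost}_\pi(Z)\le\varepsilon^2/50$. Call this event *success*.

Given the frequencies and the $y_h$, the noise in $Y$ is Gaussian and independent of the $s_i$. Its covariance is
$$\Sigma=\kappa^2\Big(\lambda NI+\sum_{h=1}^N\Phi(y_h)\Phi(y_h)^\top\Big).$$

### B. The background masks the clusters

We show that for any fixed frequencies, with probability at least $0.98$ over the $y_h$,
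$$\Phi(x)^\top\Sigma^{-1}\Phi(x)\lesssim\frac{M}{\kappa^2N}\le m^2\Lambda^{\mathcal O(1)}\qquad\text{whenever }|x-y_0|\le\varepsilon.\tag{9}$$
This is where translation invariance is used. We adapt the reweighting of leverage scores in [23] so that the weights vary slowly.

For a function $0<w\le1$, put
$$\Gamma_w=\lambda I+\int w\,\Phi\Phi^\top d\mu,\qquad K_w(x)=\Phi(x)^\top\Gamma_w^{-1}\Phi(x)\le M/\lambda.$$
Suppose $\ln w$ is $l$-Lipschitz. A change of variables gives $U_v^\top\Gamma_wU_v\succeq e^{-(l+1)|v|}\Gamma_w$. Hence $\ln K_w$ is $(l+1)$-Lipschitz.

Starting from $w=1$, iterate
$$w\leftarrow\min(1,100M/K_w)^{1-\varepsilon}.$$
The iterates decrease and are bounded away from zero. By induction, their logarithms are $(1/\varepsilon-1)$-Lipschitz. So they converge to a fixed point $w$, for which $\ln K_w$ is $(1/\varepsilon)$-Lipschitz and
$$wK_w\le100M\lambda^{-\varepsilon}=100eM.$$

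On the set $\{K_w>100M\}$ we have $wK_w\ge100M$. Since $\int wK_w\,d\mu\le M$, this set has measure at most $0.01$. If $y_0$ lies outside it, then $K_w\le100eM$ on the ball of radius $\varepsilon$ around $y_0$.

The independent positive matrices
$$\Gamma_w^{-1/2}\big(\lambda I+w(y_h)\Phi(y_h)\Phi(y_h)^\top\big)\Gamma_w^{-1/2},\qquad 1\le h\le N,$$
have mean $I$ and norm at most $300M$. By the matrix Chernoff bound [24], their average dominates $I/2$ except with probability $M\exp(-N/(2400M))\le0.01$. Since $w\le1$, this gives $\Sigma\succeq\kappa^2N\Gamma_w/2$, and the first inequality in (9) follows. The second uses $1/\beta\lesssim\Lambda^5$.

From now on, fix the frequencies, the decoder's random bits and the $y_h$ so that (9) holds and success has conditional probability at least $1/2$. Such a choice exists by averaging.

### C. Comparing the information needed and the information available

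On success,
$$\frac1k\sum_i\mathrm{dist}(y_0+as_i,Z)^2\le4\,\mathrm{cost}_\pi(Z)+8\phi\varepsilon^2\le\frac{\varepsilon^2}8.$$
So at least half of the points $y_0+as_i$ lie within $\varepsilon/2$ of some $z\in Z$. For these, $s_i$ is within Hamming distance $d_0/4$ of $\operatorname{sign}(z-y_0)$.

By Hoeffding's inequality, $k$ Hamming balls of this radius cover at most a fraction $ke^{-d_0/8}\le1/k$ of the cube. Fano's inequality and the independence of the $s_i$ give
$$I(s_1,\dots,s_k;Y)\ge\sum_iI(s_i;Y)\ge\frac k4\ln k-k\ln2\ge k.\tag{10}$$

For the upper bound, let $f(s)=\Sigma^{-1/2}\Phi(y_0+as)$, with Walsh coefficients $f_S\in\mathbb R^M$. By (9) and Parseval's identity, $\sum_S|f_S|^2\le m^2\Lambda^{\mathcal O(1)}$.

The vector $\Sigma^{-1/2}Y$ is a function of the $s_i$ plus independent standard Gaussian noise. That function has covariance
$$\Xi=\frac1k\sum_{S\ne\emptyset}(1-2\phi)^{2|S|}f_Sf_S^\top.$$
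Hence the mutual information is at most $\frac12\ln\det(I+\Xi)$.

Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ collects the sets with $|S|\le d_0/250$. There are at most $e^{0.027d_0}\le\sqrt k$ such sets, so $\Xi_1$ has rank at most $\sqrt k$. Its eigenvalues are at most $k^{\mathcal O(1)}$. For the remaining sets, $(1-2\phi)^{2|S|}\le k^{-\Omega(1/\alpha)}$. Therefore
$$\ln\det(I+\Xi)\le\ln\det(I+\Xi_1)+\operatorname{tr}\Xi_2\le\mathcal O(\sqrt k\ln k)+\frac{m^2\Lambda^{\mathcal O(1)}}{k^{1+\Omega(1/\alpha)}}.$$
Comparing with (10) gives $m^2\ge k^{2+\Omega(1/\alpha)}\Lambda^{-\mathcal O(1)}$. ∎
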